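# A short proof of the 4/3 bound for three-dimensional assignment problems with triangle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three sets of $n$ points, with distances obeying the triangle inequalities, are to be partitioned into $n$ triangles, each having one point in each set. The cost of a triangle is its perimeter (problem $T\Delta$) or the total length of its two shortest sides (problem $S\Delta$). Crama and Spieksma proved that the best of three matching heuristics costs at most $\frac43$ of the optimum, and that this ratio can be attained. We shorten their proof. After a change of scale, one chain of inequalities gives the bound for both problems. One instance, verified by counting the leaves of a star, attains it for both problems and any given $n\ge3$, when ties are broken unfavourably. The tight ratio $\frac32$ for a single heuristic follows from the same chain and the same count.

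**Keywords:** Three-dimensional assignment; heuristics; worst-case analysis; triangle inequalities

## 1. Introduction

An instance of the (*axial*) *three-dimensional assignment problem* consists of three disjoint sets $I,J,K$ of $n$ points each, and a cost $c_{ijk}$ for every *triangle* $(i,j,k)\in I\times J\times K$. A *solution* is a partition of the $3n$ points into $n$ triangles. Its cost is the sum of the costs of these triangles, and OPT denotes the least cost of a solution.

Suppose that pairs of points have symmetric, nonnegative *lengths* $d_{uv}$ which obey the triangle inequalities. Distinct points may be at distance zero. Two natural costs are then the perimeter

$$t_{ijk}=d_{ij}+d_{ik}+d_{jk} \tag{1}$$

and the total length of the two shortest sides,

$$s_{ijk}=t_{ijk}-\max\{d_{ij},d_{ik},d_{jk}\}. \tag{2}$$

The corresponding problems are called $T\Delta$ and $S\Delta$.

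Crama and Spieksma (1992) showed that both problems are NP-hard, and analysed a two-phase heuristic of Crama et al. (1990). Their main result (Theorems 6 and 7 of their paper) is that the best of the three variants of this heuristic has worst-case ratio exactly $\frac43$. They derive a separate chain of inequalities for each problem, and add up three permuted copies of it. Tightness is shown on a pyramid for $T\Delta$ and on a Euclidean prism for $S\Delta$, and large instances are built from distant copies. A third example shows that a single variant has ratio $\frac32$ (their Theorems 4 and 5).

The proof below needs one chain, no summation of permuted copies, and one example. The main saving comes from the observation that both costs, suitably scaled, lie between $\frac12t_{ijk}$ and $s_{ijk}$. Nothing else about them matters, either for the bound or for its tightness.

This is a simplification of the known argument, and its basic step is not new. Exchanging one matching of an optimal solution for a shortest matching is the idea of Crama and Spieksma. Joining matchings along a common set, and choosing the best such set, underlies the hub heuristics of Bandelt, Crama and Spieksma (1994) for any number of sets; we cite that paper from memory and use none of its results. The same device is known as gluing in optimal transport (see e.g. von Lindheim, 2022). Our instance is modelled on the pyramid of Crama and Spieksma. What we add is to read it as a star, so that a count replaces the inspection of cases and the other two examples become unnecessary.

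Section 2 recalls the heuristics and brings the two problems to a common form. Section 3 contains the proofs, and Section 4 comments on ties and on other costs.

## 2. Heuristics for $T\Delta$ and $S\Delta$

All matchings below are perfect matchings between two of the sets $I,J,K$. The total length of a matching $M$ is written $d(M)$. The heuristic $H_{IJ}$ works as follows.

*Phase 1.* Compute a shortest matching $M$ between $I$ and $J$.

*Phase 2.* Return a cheapest solution among those in which every pair of $M$ lies in a triangle.

Let $c_{IJ}$ be the cost of the solution returned. Starting from the other two pairs of sets gives $H_{IK}$ and $H_{JK}$, with costs $c_{IK}$ and $c_{JK}$. The heuristic $H$ runs all three and keeps the best solution, of cost

$$\gamma=\min\{c_{IJ},c_{IK},c_{JK}\}.$$

Each phase is an ordinary assignment problem of size $n$, so $H$ takes $O(n^3)$ operations (Papadimitriou and Steiglitz, 1982).

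Halving all costs affects neither the choices open to the heuristics nor any ratio of costs. We may therefore take $c_{ijk}=\frac12t_{ijk}$ in problem $T\Delta$, while keeping $c_{ijk}=s_{ijk}$ in problem $S\Delta$. The longest side of a triangle is at most $s_{ijk}$, so $t_{ijk}\le2s_{ijk}$. Hence, in both problems,

$$\tfrac12t_{ijk}\le c_{ijk}\le s_{ijk}. \tag{3}$$

In words, *a triangle costs at least half its perimeter, and at most the sum of any two of its sides.* From now on the two problems need not be distinguished.

## 3. Worst-case performance

**Theorem 1.** *For $T\Delta$ and $S\Delta$, heuristic $H$ satisfies $\gamma\le\frac43\mathrm{OPT}$, however ties are broken. For every $n\ge3$ there is an instance, the same for both problems, on which some way of breaking ties gives $\gamma=\frac43\mathrm{OPT}>0$.*

**Proof.** The sides of the triangles of an optimal solution form three matchings $F_{IJ},F_{IK},F_{JK}$, of total length $L$, say. Name the sets so that $F_{IK}$ is the longest.

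The matching $M$ found by $H_{IJ}$ forms, together with $F_{JK}$, $n$ disjoint paths $i-j-k$. Their triangles are a candidate in Phase 2, and by (3) each costs at most the length of its path. So

$$c_{IJ}\;\le\;d(M)+d(F_{JK})\;\le\;L-d(F_{IK})\;\le\;\tfrac23L\;\le\;\tfrac43\mathrm{OPT} \tag{4}$$

(the second inequality holds because $d(M)\le d(F_{IJ})$, the third because $F_{IK}$ is the longest, and the last by the left half of (3)). This proves the bound.

For tightness, take a star whose three leaves $x,y,z$ are joined to the centre by legs of length 1, and measure distances along the legs. Place the points as follows.

| | $x$ | $y$ | $z$ | centre |
|---|---|---|---|---|
| points of $I$ | 0 | 1 | 1 | $n-2$ |
| points of $J$ | 1 | 0 | 1 | $n-2$ |
| points of $K$ | 1 | 1 | 0 | $n-2$ |

Complete the pair at each leaf by a point from the centre, and group the remaining points at the centre. By (3), this solution costs at most 3. Thus $\mathrm{OPT}\le3$.

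No leaf holds three points. So if a triangle meets a leaf, two of its sides run along the leg of that leaf. By (3), *a triangle costs at least the number of leaves that it meets.*

Every matching between $I$ and $J$ uses the legs of $x$ and $y$, and so has length at least 2. Phase 1 of $H_{IJ}$ may therefore pair the point of $I$ at $y$ with the point of $J$ at $x$, and all other points at distance zero. The triangle containing this pair meets both $x$ and $y$, but it contains only one point of $K$. Hence $x$ or $y$ is met by a second triangle. Since $z$ is met as well, $c_{IJ}\ge4$.

By symmetry, $H_{IK}$ and $H_{JK}$ may do equally badly. Then $4\le\gamma\le\frac43\mathrm{OPT}\le4$, and equality holds throughout. □

Exchanging the names of $I$ and $K$ leaves $F_{IK}$ the longest matching, so (4) also bounds $c_{JK}$. At least two of the three heuristics are thus within $\frac43$ of the optimum. This recovers the remark of Crama and Spieksma that running any two of them is enough.

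Their result on a single heuristic needs no new construction.

**Theorem 2.** *For $T\Delta$ and $S\Delta$, heuristic $H_{IJ}$ satisfies $c_{IJ}\le\frac32\mathrm{OPT}$, however ties are broken. For every $n\ge2$ there is an instance, the same for both problems, on which some way of breaking ties gives $c_{IJ}=\frac32\mathrm{OPT}>0$.*

**Proof.** The first two inequalities in (4) hold whichever matching is the longest. As $H_{IJ}$ treats $I$ and $J$ alike, we may assume that $d(F_{JK})\le d(F_{IK})$. The triangle inequalities then give $d(F_{IJ})\le2d(F_{IK})$, so that $d(F_{IK})\ge\frac14L$. Hence

$$c_{IJ}\le L-d(F_{IK})\le\tfrac34L\le\tfrac32\mathrm{OPT}. \tag{5}$$

For tightness, take the table above and move the two points at $z$ to the centre. Completing the pairs at $x$ and $y$ from the centre is possible for all $n\ge2$, and shows that $\mathrm{OPT}\le2$. Phase 1 may again pair $y$ with $x$, and then one of these two leaves is met twice. So $3\le c_{IJ}\le\frac32\mathrm{OPT}\le3$. □

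## 4. Further remarks

Like the examples of Crama and Spieksma, the instance of Theorem 1 relies on a tie in Phase 1. No rule for breaking ties can lower the constant $\frac43$, however. Indeed, reduce the distance between distinct leaves to $2-\delta$, where $0<\delta<1$. The triangle inequalities still hold, and $\mathrm{OPT}\le3$ as before. Every shortest matching between $I$ and $J$ must now pair $y$ with $x$, since any other matching has length at least 2. Each length is at least $1-\frac12\delta$ times its former value, so the count of leaves gives $c_{IJ}\ge4-2\delta$. By symmetry, $\gamma\ge4-2\delta$ under every rule.

Finally, the proofs use the costs only through (3). Both theorems therefore hold for any rule that assigns costs satisfying (3). An example, for points in a metric space, is the cost $\inf_p\,(d_{pi}+d_{pj}+d_{pk})$ of connecting a triangle to a freely chosen point $p$. The left half of (3) follows by adding three triangle inequalities, and the right half by placing $p$ at the vertex common to the two shortest sides.
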